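\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lint}{L_{\mathrm{int}}}
\newcommand{\Floc}{F_{\mathrm{loc}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}
\title{The Power of Recursion in Local Partial Clique Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local partial clique cover of Agarwal and Mazumdar bounds the broadcast rate of an index coding problem by a linear program, which can also be applied recursively. Its two ingredients, local colorings and partial cliques, are known to stay within a constant factor of the fractional clique cover number $F$. We ask how far below $F$ the combination can go.

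Without recursion the gain is at most a factor $2e$, and this constant is sharp. The integer recursion is at least $\sqrt F$, and this exponent is sharp. On undirected graphs there is no gain. The fractional recursion on directed graphs obeys no such limit: for every $\varepsilon>0$, its value can be at most $2+\varepsilon$ while $F$ is arbitrarily large. The proof uses influences of variables on a random tree.

We then use these graphs to compare the fractional recursion with the earlier one of Arbabjolfaei and Kim. For every power of two $r\ge2$ and every integer $s\ge2$, there is a graph on which the first has value at most $r+s-1+\varepsilon$ and the second at least $rs-\varepsilon$, even if it may use unequal rates. On every graph with $n$ vertices, that unequal-rate version is at most $4(1+\ln n)$ times the cube of the first.
\end{abstract}

\section{Introduction}

In index coding \cite{BK,BBJK}, a server broadcasts to $n$ users. Each user wants one message and already holds some of the others. The instance is described by a directed side information graph $G$, with an edge from $v$ to $u$ when $v$ holds the message wanted by $u$. The optimal broadcast rate $\beta(G)$ is the infimum, over all codes that satisfy every user, of the broadcast length divided by the message length.

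Many explicit codes come from covering $G$ by simple pieces. Birk and Kol \cite{BK} used cliques, each served by one sum, and partial cliques, each served by an MDS code. Shanmugam, Dimakis and Langberg \cite{SDL13} observed that a user needs to pay only for those cliques that contain a message it lacks. This leads to the local chromatic number. Arbabjolfaei and Kim \cite{AK14} applied the same idea to partial cliques, and then recursively to arbitrary subgraphs. Agarwal and Mazumdar \cite{AM} added one more saving: a user that lacks only a few messages of a piece pays for those messages and not for the whole piece. They called the result the \emph{local partial clique cover}. They gave a one-step program, a recursive integer program and a recursive linear program.

How much do these refinements gain? Local colorings, partial clique covers and their partitioned combination all stay within a factor $e$ of the fractional clique cover number $F$ \cite{STZ,SDL14}. The conclusion drawn in \cite{SDL14} was that graph-theoretic bounds improve little on coloring. Algebraic codes behave differently: they can have rate $3$ when $F$ is polynomial in $n$ \cite{BKL}. For the programs of \cite{AM}, the evidence of improvement consists of small examples, such as rate $3$ against $7/2$ for the recursion of \cite{AK14}. The later version \cite{AFM} notes that the improvement has not been quantified asymptotically. A different scheme beats the recursion of \cite{AK14} by an additive term linear in $n$ \cite{SAS}.

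We determine the possible gain over $F$ for each of the three programs. It is a constant factor for the first and a square root for the second. For the third it is unlimited, already at rates just above $2$. Thus a covering program that uses only time sharing and MDS codes can have bounded value on graphs with unbounded $F$.

The graphs that show this have a second use. They let us prove that the saving introduced in \cite{AM} can reduce the rate of the recursion of \cite{AK14} to the order of its square root.

Section~\ref{sec:prelim} defines the programs and states the results. Section~\ref{sec:further} derives the separation of the two recursions from the main theorem, which is proved in Section~\ref{sec:main}. Section~\ref{sec:restricted} treats the one-step, integer and undirected cases. Two lemmas and the cubic upper bound are proved in the appendix.

\section{Preliminaries and main results}\label{sec:prelim}

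\subsection{Notations}
\begin{itemize}
\item $[s]=\{1,\dots,s\}$, and $\log$ is to base $2$. The graph $G$ has vertex set $V$, and $n=|V|$.
\item $I(v)$ is the set of \emph{interferers} of $v$, that is, the vertices other than $v$ that are not out-neighbors of $v$. We put $I[v]=I(v)\cup\{v\}$. We specify graphs by giving the sets $I(v)$.
\item A set $S$ \emph{hits} $v$ if $S\cap I[v]\neq\emptyset$. It is a \emph{clique} if no member interferes with another. In general it is a $k_S$-partial clique, where $k_S=\max_{v\in S}|S\cap I(v)|$.
\item A graph parameter evaluated at a vertex set refers to the induced subgraph.
\item A \emph{cover} of $U$ assigns weights $\rho_S\geq0$ to the nonempty subsets of $U$, with $\sum_{S\ni v}\rho_S\ge1$ for all $v\in U$. It is \emph{exact} if all these sums equal $1$.
\item $F(G)$ is the least total weight of a cover by cliques. $\Floc(G)$ is the minimum of $\max_v\sum_{S\text{ hits }v}\rho_S$ over covers by cliques. These are the fractional chromatic number and the fractional local chromatic number of the complement of $G$.
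\item In the lexicographic product $H\circ H'$, we have $(b,b')\in I(a,a')$ when $b\in I(a)$, or when $b=a$ and $b'\in I(a')$. The $k$-fold power is $H^k$.
\end{itemize}

\subsection{Prior work}

The one-step linear program of \cite{AM} has value
\[
L_1(G)=\min_\rho\ \max_{v\in V}\ \sum_S\rho_S\min\{|S\cap I[v]|,\,k_S+1\},
\]
where $\rho$ ranges over covers of $V$. The recursive linear program, written $IC_{FLP}$ in \cite{AM}, has value $1$ on singletons and otherwise
\begin{equation}\label{eq:L}
L(U)=\min_\rho\ \max_{v\in U}\ \sum_{S\subsetneq U}\rho_S\min\{|S\cap I[v]|,\,L(S)\}.
\end{equation}
Here $\rho$ ranges over covers of $U$ by proper subsets, so that the recursion is well founded. We call the inner sum the \emph{load} of $v$. The recursive integer program $\Lint$ is defined in the same way, with $\rho_S\in\{0,1\}$ at every level. All three are upper bounds on $\beta$ \cite{AM}, and we have $L\le L_1\le F$ and $L\le\Lint$.

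The recursion of Arbabjolfaei and Kim \cite{AK14} charges in full for every set that hits the user. It has value $1$ on singletons and otherwise
\begin{equation}\label{eq:R}
R(U)=\min_\rho\ \max_{v\in U}\ \sum_{S\subsetneq U:\ S\text{ hits }v}\rho_S R(S).
\end{equation}
By induction, $L\le R$. This recursion also has a version with unequal rates \cite{AK14,AK18}. Let $\cR(\{v\})=[0,1]$. For $|U|\ge2$, let $\cR(U)$ consist of the vectors $\sum_{S\subsetneq U}w_Sz_S$, where $z_S\in\cR(S)$ is extended by zeros, $w_S\ge0$, and
\begin{equation}\label{eq:region}
\sum_{S\text{ hits }v}w_S\le1\qquad\text{for all }v\in U.
\end{equation}
By induction, $\cR(U)$ is compact, convex and closed under decreasing coordinates towards zero. Let $R^*(G)$ be the least $t$ with $(1/t,\dots,1/t)\in\cR(V)$. The choice $w_S=\rho_SR(S)/R(U)$ shows that $R^*\le R$.

The set $U$ hits all its members. So if $U$ itself is used with some weight less than $1$, it can be removed and the other weights rescaled. Consequently, when bounding $R(U)$ from above or constructing points of $\cR(U)$, we may allow $S=U$. We may also allow repeated sets.

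We use two results from the literature.

\begin{theorem}[{Simonyi, Tardos and Zsb\'an \cite[Theorem 4]{STZ}; K\"orner, Pilotto and Simonyi \cite{KPS}}]\label{thm:STZ}
Every graph satisfies $F\le e\Floc$, and undirected graphs satisfy $F=\Floc$. For every integer $t\ge2$, there is a graph with $F\ge t^t/(t-1)^{t-1}-1$ that has a partition into cliques in which each vertex is hit by at most $t$ parts.
\end{theorem}

Let $h$ be the binary entropy function, and let $f$ be a $\{0,1\}$-valued function of finitely many independent random variables, each with finite range. Let $p_a$ be the mean of $f$ over variable $a$ with the other variables fixed, and put $\Inf_a(f)=\E\,h(p_a)$. The following is a form of the theorem of Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL}.

\begin{theorem}[{Keller \cite[Proposition 4]{Keller}}]\label{thm:Keller}
There is an absolute constant $c_0>0$ such that, if $\Inf_a(f)\le\kappa$ for all $a$, then $\sum_a\Inf_a(f)\ge c_0\Var(f)\log(1/\kappa)$.
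\end{theorem}

Keller states this for uniform variables on $[0,1]$. The finite case follows by cutting $[0,1]$ into intervals.

\subsection{Our main results}

The main theorem says that no function of $L$ bounds $F$.

\begin{theorem}\label{thm:main}
For all $\varepsilon,\delta>0$ there are a directed graph $H$ and a probability measure $\mu$ on its vertices such that
\[
L(H)\le R(H)\le2+\varepsilon
\]
and every clique has measure at most $\delta$. In particular, $F(H)\ge1/\delta$.
\end{theorem}

Recursion, fractional weights and directed edges are all needed for this.

\begin{theorem}\label{thm:restricted}
\leavevmode
\begin{enumerate}
\item[(a)] Every graph satisfies $F\le2e\,L_1$, and the constant $2e$ cannot be reduced.
\item[(b)] Every graph satisfies $F\le\Lint^2$. For every power of two $r$ and every $\varepsilon>0$, some graph has $\Lint\le r$ and $F\ge r^2-\varepsilon$.
\item[(c)] Every undirected graph satisfies $L=L_1=F$.
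\end{enumerate}
\end{theorem}

The last theorem measures the effect of the term $|S\cap I[v]|$, which is the only difference between \eqref{eq:L} and \eqref{eq:R}.

\begin{theorem}\label{thm:compare}
\leavevmode
\begin{enumerate}
\item[(a)] Let $r\ge2$ be a power of two, $s\ge2$ an integer and $\varepsilon>0$. Some directed graph satisfies
\[
L\le r+s-1+\varepsilon\qquad\text{and}\qquad R\ge R^*\ge rs-\varepsilon .
\]
\item[(b)] For every $\gamma\in(0,2)$ there are $c>0$ and arbitrarily large directed graphs with $R^*\ge n^cL^\gamma$.
\item[(c)] Every graph satisfies $R^*\le4(1+\ln n)L^3$.
\end{enumerate}
\end{theorem}

Up to logarithmic factors in $n$, the worst-case exponent of $R^*$ in terms of $L$ therefore lies between $2$ and $3$. We have not determined it.

\subsubsection{An example of gain from recursion}\label{sec:example}
Let $Q_m$, $m\ge3$, have as vertices the pairs $(a,b)\in[m]^2$ with $a\ne b$, and let $I(a,b)$ consist of the pairs with first coordinate $b$. Its complement is the directed shift graph. In a clique, no first coordinate equals a second coordinate, so a clique has at most $m^2/4$ vertices. Maximum clique size is multiplicative under lexicographic products, and counting vertices gives $F(Q_m^k)\ge(4-4/m)^k$.

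Now partition $Q_m\circ G$ according to $a$. Each part consists of copies of $G$ with no interference between them, and each vertex is hit by two parts. Hence $\Lint(Q_m\circ G)\le2\Lint(G)$, and $\Lint(Q_m^k)\le2^k$. Letting $m\to\infty$ proves the second statement of Theorem~\ref{thm:restricted}(b). Amplifying a gap by lexicographic powers is the method of \cite{BKLlex}.

\vspace{0.1in}
\noindent{\em Remark (The constant $2$):}
Theorem~\ref{thm:main} fails for $\varepsilon=0$. If $\beta\le2$, the half-rate criterion \cite{BKL,MCJ} gives a partition into cliques in which each $I(v)$ lies in a single part. Select each part independently with probability $1/2$. The selected vertices with no selected interferer form a clique, which contains any given vertex with probability at least $1/4$. Hence $F\le4$.

\section{Further results: separating the two recursions}\label{sec:further}

In this section we assume Theorem~\ref{thm:main} and prove parts (a) and (b) of Theorem~\ref{thm:compare}. The plan is to give each user $s-1$ new interferers. Program \eqref{eq:L} pays for them additively, whereas $R^*$ is multiplied by $s$.

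An \emph{$r$-chain} is a sequence $v_1,\dots,v_r$ with $v_j\in I(v_i)$ whenever $i<j$. Every $z\in\cR(U)$ satisfies
\begin{equation}\label{eq:chain}
\textstyle\sum_i z(v_i)\le1\qquad\text{for every chain in }U.
\end{equation}
This follows by induction from \eqref{eq:region}, since every set that meets the chain hits $v_1$.

\subsection{Graph construction}

We first obtain graphs in which every set of non-negligible measure contains a long chain.

\begin{lemma}\label{lem:pull}
Let $\pi:V(G)\to V(H)$ satisfy $\pi(I[v])\subseteq I[\pi(v)]$ for all $v$. If every nonempty fiber has $R\le t$, then $R(G)\le tR(H)$.
\end{lemma}
\begin{proof}
We show $R(\pi^{-1}(U))\le tR(U)$ by induction on $|U|$, with $R(\emptyset)=0$. For $|U|=1$ this is the hypothesis. Otherwise, the preimages of the sets in an optimal cover of $U$ form a cover of $\pi^{-1}(U)$, and $\pi^{-1}(S)$ hits $v$ only if $S$ hits $\pi(v)$.
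\end{proof}

\begin{lemma}\label{lem:power}
Suppose every clique of $H_0$ has measure at most $\delta_0\le1$. Then $R(H_0^k)\le R(H_0)^k$, and a subset of $H_0^k$ with no $2^j$-chain has product measure at most $2^k\delta_0^{\,k-j+1}$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:pull}. Let $M(k,j)$ be the largest measure of a set with no $2^j$-chain. Then $M(k,0)=0$ and $M(0,j)\le1$. For $k,j\ge1$, take such a set in $H_0\circ H_0^{k-1}$. The vertices of $H_0$ whose sections contain a $2^{j-1}$-chain form a clique, since otherwise two of these chains could be concatenated. Thus $M(k,j)\le\delta_0M(k-1,j)+M(k-1,j-1)$, and the claim follows by induction.
\end{proof}

Fix $r,s\ge2$, and call a set \emph{thin} if it contains no $r$-chain. Let $H$ be a graph with a probability measure $\mu$ under which every thin set has measure at most $\delta$. Let $\lambda$ be a distribution on $V(H)^s$ whose coordinates are pairwise independent with law $\mu$, and let $\Omega$ be its support. Define $G$ on $V=\Omega\times[s]$ by
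\[
I(x,i)=\{(y,i):y_i\in I(x_i)\}\ \cup\ \{(x,j):j\ne i\},
\]
and put $\nu(x,i)=\lambda(x)/s$.

Partition $V$ into the layers $\Omega\times\{i\}$. Each layer maps to $H$ by $(x,i)\mapsto x_i$, and the fibers are cliques. By Lemma~\ref{lem:pull}, each layer has $L\le R\le R(H)$. A vertex has exactly one interferer in each layer other than its own. Therefore
\begin{equation}\label{eq:Lup}
L(G)\le R(H)+s-1 .
\end{equation}
A chain in the image of a subset of a layer lifts to that subset. Hence every thin subset of $G$ has $\nu$-measure at most $\delta$.

\subsection{Lower bound}

Fix $\alpha$ with $\delta\le\alpha<1$, and fix $K\ge1$. Call $A\subseteq V$ \emph{large} if $\nu(A)>\alpha$. Singletons are thin, so they are not large.

We unfold the definition of $\cR$ into a finite tree. The root is $V$, with $z_V=(1/R^*,\dots,1/R^*)$. At a large node $A$, write $z_A=\sum_Bw_Bz_B$ subject to \eqref{eq:region}, and take the sets $B$ with $w_B>0$ as children. Nodes that are not large are \emph{terminal} and are not expanded. Different occurrences of a set count as different nodes. Let $W_A$ be the product of the weights from the root to $A$.

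For terminal $B$, put $B^+=\{v\in B:z_B(v)>1/r\}$. By \eqref{eq:chain}, $B^+$ is thin and $z_B\le1$. Averaging the identity $z_V=\sum_{B\text{ terminal}}W_Bz_B$ with respect to $\nu$ gives
\begin{equation}\label{eq:split}
\frac1{R^*(G)}\le\frac1r\sum_{B\text{ terminal}}W_B\,\nu(B)+\sum_{B\text{ terminal}}W_B\,\nu(B^+).
\end{equation}
The two sums are bounded in Appendices~\ref{app:order} and~\ref{app:exit}.

\begin{lemma}\label{lem:order}
$\sum_{B\text{ terminal}}W_B\,\nu(B)\le(1+2s^3\sqrt\alpha)/s$.
\end{lemma}

\begin{lemma}\label{lem:exit}
$\sum_{B\text{ terminal}}W_B\,\nu(B^+)\le2/K+44K^2\delta/\alpha$.
\end{lemma}

Together with \eqref{eq:split}, they give
\begin{equation}\label{eq:Rlow}
\frac1{R^*(G)}\le\frac{1+2s^3\sqrt\alpha}{rs}+\frac2K+\frac{44K^2\delta}{\alpha}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:compare}(a)]
Let $r=2^k$, $H=H_0^k$ and $\lambda=\mu^s$, with $H_0$ from Theorem~\ref{thm:main}. By Lemma~\ref{lem:power} with $j=k$, we can have $R(H)\le r+\varepsilon$ with $\delta=2^k\delta_0$ as small as we wish. Choose $\alpha$ small, then $K$ large, then $\delta$ small. The right side of \eqref{eq:Rlow} approaches $1/(rs)$, and \eqref{eq:Lup} bounds $L$.
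\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}(b)]
Choose $\xi\in(0,1/2)$ with $4^{1-\xi}>(2+\xi)^\gamma$. Fix $H_0$ from Theorem~\ref{thm:main} with $R(H_0)\le2+\xi$ and $\delta_0^\xi\le2^{-13}$. For large $k$, take $H=H_0^k$ and $r=s=2^{\lfloor(1-\xi)k\rfloor}$.

By Lemma~\ref{lem:power}, thin sets have measure at most $2^{-12k}$, so we may take $\delta=r^{-12}$. With $\alpha=r^{-6}$ and $K=r^2$, \eqref{eq:Rlow} gives $R^*(G)\ge r^2/49$. By \eqref{eq:Lup}, $L(G)\le2(2+\xi)^k$. Hence $R^*/L^\gamma$ grows exponentially in $k$.

Pairwise independence with marginals $\mu$ amounts to $\binom s2|V(H)|^2$ linear conditions on $\lambda$. By Carath\'eodory's theorem, we may take $|\Omega|\le s^2|V(H)|^2$. Then $s\le n\le(8|V(H_0)|^2)^k$, and the claim follows.
\end{proof}

\section{Unbounded gain (proof of Theorem~\ref{thm:main})}\label{sec:main}

Choose $\eta\in(0,1/4]$ with $2e^{5\eta}\le2+\varepsilon$. Let $d$ be large, put $\tau=\eta/d$, and let $m$ be large in terms of $d$ and $\tau$.

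\subsection{Graph construction}

Consider the complete $m$-ary tree of depth $d$. A \emph{configuration} $\omega$ gives every non-root node a \emph{mark} from $\{\bot,\circ,\top\}$, and also gives every leaf a \emph{sign} from $\{+,-\}$. Let $\bar\omega$ be $\omega$ with all signs reversed.

The \emph{word} $X(\omega)$ has one letter for each leaf $\ell$. This letter is the first mark other than $\circ$ on the path from the root to $\ell$. If there is no such mark, it is the sign of $\ell$. We order letters by
\[
\bot<+<\top,\qquad\bot<-<\top,
\]
with $+$ and $-$ incomparable, and we order words letter by letter.

Call $\omega$ \emph{regular} if every internal node has at least $(1-\tau)m/2$ children marked $\circ$, and at most $(1+3\tau)m/2$ children not marked $\bot$. The vertices of $H$ are the regular configurations, and
\[
\omega'\in I(\omega)\iff X(\omega')\le X(\bar\omega).
\]
A node is \emph{open} in $\omega$ if all marks on the path to it, including its own, are $\circ$. The root is always open. In a regular configuration, the subtree of any open node contains an open leaf. At an open leaf, $X(\omega)$ and $X(\bar\omega)$ have opposite signs. So $\omega\notin I(\omega)$, as required.

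\subsection{Achievability}

Let $V_a$ be the set of regular configurations in which node $a$ is open. For a leaf $\ell$, the members of $V_\ell$ with a given sign at $\ell$ form a clique. Hence $R(V_\ell)\le2$.

For an internal node $a$, give weight $2/((1-\tau)m)$ to $V_b$ for each child $b$ of $a$. By regularity this is a cover of $V_a$. Suppose that $\omega\in V_a$ marks $b$ with $\bot$. Then $\omega\notin V_b$, and $X(\bar\omega)$ equals $\bot$ on all leaves in the subtree of $b$. The word of every member of $V_b$ has a sign at one of those leaves. So $V_b$ does not hit $\omega$. By regularity again,
\[
R(V_a)\le\frac{1+3\tau}{1-\tau}\max_bR(V_b)\le e^{5\tau}\max_bR(V_b).
\]
After $d$ levels we obtain $R(H)\le2e^{5\eta}\le2+\varepsilon$.

\subsection{All cliques are small}

Draw $\theta$ uniformly from $[0,\tau]$. Given $\theta$, mark the nodes independently with $\bot,\circ,\top$, with probabilities $\frac12-\theta,\frac12,\theta$ respectively. Choose the signs independently and uniformly. By Hoeffding's inequality, the configuration is irregular with probability at most $2m^de^{-\tau^2m/2}$. This is at most $1/2$ for large $m$. Let $\mu$ be the law of the configuration conditioned on being regular.

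The key fact is that a monotone function of the word is almost determined by the marks.

\begin{lemma}\label{lem:var}
Let $\varphi$ be a nondecreasing $\{0,1\}$-valued function of words, and let $f(\omega)=\varphi(X(\omega))$. If $d$ exceeds an absolute constant, then for every $m$, under the unconditioned law,
\[
\E\Var(f\mid\theta,\text{\rm marks})\le\frac9{c_0\eta\log d}+\frac1{\sqrt d}.
\]
\end{lemma}

The first step below, varying the bias of a monotone function to bound its influences, follows Dinur and Safra \cite{DS}. The second was suggested by the way O'Donnell and Servedio \cite{OS} control influences of monotone functions by a variance.

\begin{proof}
\emph{Step 1: the total influence is $O(d)$ on average.}
For a non-root node $a$, call the marks and signs in the subtree rooted at $a$ the \emph{block} of $a$. Let $f_a^\bot$ and $f_a^\top$ be the values of $f$ after the mark of $a$ is reset to $\bot$ and to $\top$. They do not depend on the block of $a$, and $f_a^\bot\le f\le f_a^\top$. Put $\Delta_a=f_a^\top-f_a^\bot\in\{0,1\}$. Increasing $\theta$ moves probability from $\bot$ to $\top$, so
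\[
\frac{\mathrm d}{\mathrm d\theta}\,\E_\theta f=\sum_a\E_\theta\Delta_a=:J(\theta).
\]
Since $0\le f\le1$, the average of $J$ over $[0,\tau]$ is at most $1/\tau=d/\eta$.

\emph{Step 2: at most levels, all influences are small.}
Fix $\theta$. Let $\cF_j$ be generated by the marks at depths at most $j$. Put $g_j=\E[f\mid\cF_j]$ and $D_j=\Var(g_j\mid\cF_{j-1})$. Martingale increments are orthogonal, so $\sum_{j=1}^d\E D_j\le1/4$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\sum_{j=1}^d\Pr[D_j>d^{-1/2}]\le\sqrt d .
\end{equation}

Condition on $\cF_{j-1}$, and write $\E'$ for the conditional expectation. Now $f$ is a function of independent variables, namely the blocks of the nodes $a$ at depth $j$. Let $p_a$ be the mean of $f$ over the block of $a$. If $\Delta_a=0$, then $p_a=f_a^\bot\in\{0,1\}$. If $\Delta_a=1$, then $f_a^\bot=0$. In both cases
\[
h(p_a)=h(p_a-f_a^\bot)\le\Delta_a .
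\]
Put
\[
b_a=\E'[p_a-f_a^\bot]=\E'g_j-\E'[g_j\mid a\text{ is marked }\bot].
\]
The mark $\bot$ has probability at least $1/4$, so $D_j\ge b_a^2/4$. Concavity of $h$ and the inequality $h(t)\le2\sqrt t$ now give
\[
\Inf_a(f)\le\E'\Delta_a,\qquad \Inf_a(f)\le h(b_a)\le3D_j^{1/4}.
\]

\emph{Step 3: the variance is small.}
If $D_j\le d^{-1/2}$, every influence is at most $3d^{-1/8}$, which is at most $d^{-1/9}$ for large $d$. By Theorem~\ref{thm:Keller}, we therefore always have
\[
\Var(f\mid\cF_{j-1})\le\frac9{c_0\log d}\sum_{a\text{ at depth }j}\E'\Delta_a+\mathbf 1\{D_j>d^{-1/2}\}.
\]
The expectation of the left side is at least $\E\Var(f\mid\cF_d)$. Take expectations, average over $j\in[d]$ and use \eqref{eq:markov}. This gives
\[
\E\Var(f\mid\cF_d)\le\frac{9J(\theta)}{c_0\,d\log d}+\frac1{\sqrt d}.
\]
Averaging over $\theta$ and using Step 1 completes the proof.
\end{proof}

Let $C$ be a clique of $H$. Define $\varphi(X)=1$ if $X\ge X(\omega')$ for some $\omega'\in C$, and $\varphi(X)=0$ otherwise. Every $\omega\in C$ has $f(\omega)=1$. It also has $f(\bar\omega)=0$, because no member of $C$ interferes with $\omega$.

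Given $\theta$ and the marks, $\omega$ and $\bar\omega$ have the same law. If $g$ is the conditional mean of $f$, the conditional probability that $f(\omega)=1$ and $f(\bar\omega)=0$ is at most $\min\{g,1-g\}\le2g(1-g)$. Conditioning on regularity costs at most another factor $2$. By Lemma~\ref{lem:var},
\[
\mu(C)\le\frac{36}{c_0\eta\log d}+\frac4{\sqrt d},
\]
which is at most $\delta$ for large $d$. Finally, every cover by cliques satisfies $1\le\sum_C\rho_C\mu(C)\le\delta\sum_C\rho_C$, so $F(H)\ge1/\delta$. \qed

\section{The restricted programs (proof of Theorem~\ref{thm:restricted})}\label{sec:restricted}

\subsection{One step}

Every subset of a $k_S$-partial clique $S$ contains a vertex that interferes with, or is interfered with by, at most $2k_S$ other members. Greedy coloring therefore partitions $S$ into at most $2k_S+1$ cliques. At most $\min\{|S\cap I[v]|,2k_S+1\}$ of them hit a given vertex $v$. Replace each set $S$ in an optimal cover for $L_1$ by these cliques, each with weight $\rho_S$. This shows $\Floc\le2L_1$, and Theorem~\ref{thm:STZ} gives $F\le2eL_1$.

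For sharpness, let $H$ be the graph from Theorem~\ref{thm:STZ} with parameter $t$. Let $T_k$ be the graph on $\mathbb Z_{2k+1}$ with $I(i)=\{i+1,\dots,i+k\}$. For each part $C$ of the clique partition of $H$, the set $C\times\mathbb Z_{2k+1}$ is a $k$-partial clique of $H\circ T_k$. Hence $L_1(H\circ T_k)\le t(k+1)$.

The graph $T_k$ has no clique of size two. So every clique of $H\circ T_k$ projects injectively onto a clique of $H$, and $F(H\circ T_k)\ge(2k+1)F(H)$. The ratio of these bounds tends to $2e$ as $t,k\to\infty$. This proves (a).

\subsection{Integer recursion}

\begin{lemma}\label{lem:mono}
Let $\Lambda$ be $L$ or $\Lint$. Then $\Lambda(T)\le\Lambda(U)$ for nonempty $T\subseteq U$. For $|U|\geq2$, the minimum defining $\Lambda(U)$ is attained by an exact cover.
\end{lemma}
\begin{proof}
We use induction on $|U|$. If $v$ is overcovered, move weight from a set $S\ni v$ to $S\setminus\{v\}$, dropping empty sets. By induction no load increases. This yields an exact optimal cover.

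Suppose that $T\subsetneq U$ and $\Lambda(T)>\Lambda(U)$. Since $\Lambda\ge1$, we have $|T|\ge2$. Intersecting the sets of the cover with $T$ gives an exact cover of $T$ with loads at most $\Lambda(U)$. It may give $T$ itself some weight $\rho$.

A vertex $v\in T$ with $|T\cap I[v]|\ge\Lambda(T)$ pays $\rho\Lambda(T)$ for $T$. The cover by singletons shows that such a vertex exists, so $\rho<1$. Remove $T$ and divide the other weights by $1-\rho$. Such vertices now have load less than $\Lambda(T)$. By exactness, every other vertex has load at most $|T\cap I[v]|<\Lambda(T)$. This contradicts the definition of $\Lambda(T)$.
\end{proof}

Unfold $\Lint(G)$ into a tree of optimal partitions with singleton leaves, and put $r_A=\Lint(A)$. Select the root. Select each child $B$ of a selected node $A$ independently with probability $r_B/r_A$, which is at most $1$ by Lemma~\ref{lem:mono}. A vertex is selected when its leaf is. Given that $A$ is selected, each vertex of $A$ is selected with probability $1/r_A$.

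Fix $v$, and put $c_A=\min\{|A\cap I[v]|,r_A\}$ for every node $A$. For $A\ni v$, let $p_A$ be the probability that no vertex of $A\cap I(v)$ is selected, given that $v$ is selected. We claim that $p_A\ge1/c_A$. This is clear at the leaf.

Let $B$ be the child of $A$ that contains $v$, and let $y$ be the sum of $c_{B'}$ over the other children $B'$. The load $c_B+y$ is at most $r_A$. It is also at most $|A\cap I[v]|$, so $c_B+y\le c_A$. Each $B'$ contains a selected interferer with conditional probability at most $c_{B'}/r_A$, independently of what happens in $B$. By induction,
\[
p_A\ge\Big(1-\frac y{r_A}\Big)\frac1{c_B}\ge\Big(1-\frac y{c_B+y}\Big)\frac1{c_B}=\frac1{c_B+y}\ge\frac1{c_A}.
\]

The selected vertices with no selected interferer form a clique. By the claim, it contains each vertex with probability at least $1/r_V^2$. Hence $F\le\Lint^2$. Together with the example in Section~\ref{sec:example}, this proves (b).

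\subsection{Undirected graphs}

By induction, assume that $L(S)=F(S)$ for all proper subsets $S$. Subsets of cliques are cliques, so $S$ has an exact cover by cliques of total weight $F(S)$. Those cliques that hit $v$ have total weight at most $\min\{|S\cap I[v]|,F(S)\}$. Substituting these covers into an optimal solution of \eqref{eq:L} gives $\Floc\le L$. By Theorem~\ref{thm:STZ}, $F=\Floc\le L\le L_1\le F$. This proves (c). \qed

\appendices

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

We apply correlated rounding in the style of \cite{KT} at every node; see also \cite[Remark 2]{STZ}. Give every non-root node $B$ an independent exponential clock of rate $w_B$. Each vertex $v$ starts at the root. At a large node, it finds the child with the earliest clock among the children that hit $v$. It moves there if that child exists and contains $v$, and is discarded otherwise.

By \eqref{eq:region}, $v$ moves to a given child $B\ni v$ with probability at least $w_B$. So the set $U$ of vertices that reach terminal nodes satisfies
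\[
\E\,\nu(U)\ge\sum_{B\text{ terminal}}W_B\,\nu(B).
\]
It suffices to bound $\nu(U)$ for fixed, distinct clock values.

Order the terminal nodes lexicographically by the clocks along their paths. Let $t(v)$ be the terminal node reached by $v\in U$. Then
\begin{equation}\label{eq:forward}
u,v\in U\text{ and }u\in I(v)\quad\Longrightarrow\quad t(v)\le t(u).
\end{equation}
Indeed, where the two paths separate, the child taken by $u$ hits $v$, so its clock is later than that of the child taken by $v$. In particular, if $(x,i)$ and $(x,j)$ are both in $U$, they reach the same terminal node.

Fix $i\ne j$, and let $P=\{x:(x,i),(x,j)\in U\}$. The members of $P$ that reach any one terminal node have $\lambda$-measure at most $s\alpha$. Go through the terminal nodes in order, and group them so that $P$ is cut into consecutive parts $P_1,\dots,P_k$ and a remainder. Each part has measure in $[\alpha,(s+1)\alpha]$, and the remainder has measure less than $\alpha$. In particular, $k\le1/\alpha$.

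Let $X_l$ and $Y_l$ be the sets of $i$th and $j$th coordinates that occur in $P_l$. Pairwise independence gives $\alpha\le\mu(X_l)\mu(Y_l)$, so
\[
\mu(X_l)+\mu(Y_l)\ge2\sqrt\alpha .
\]
The set $X_l\cap(X_1\cup\dots\cup X_{l-1})$ is a clique of $H$. For suppose it contains $a$ and $b$ with $b\in I(a)$. Take $x\in P_l$ with $x_i=a$, and $y$ in an earlier part with $y_i=b$. Then $(x,i)$ and $(y,i)$ violate \eqref{eq:forward}.

Cliques are thin, so $\sum_l\mu(X_l)\le1+k\delta\le2$. The same holds for the sets $Y_l$. It follows that $k\le2/\sqrt\alpha$, and
\[
\lambda(P)\le(k+1)(s+1)\alpha\le3(s+1)\sqrt\alpha .
\]
Let $N(x)$ count the indices $i$ with $(x,i)\in U$. Since $N\le1+\binom N2$,
\[
s\,\nu(U)=\E_\lambda N\le1+3\binom s2(s+1)\sqrt\alpha\le1+2s^3\sqrt\alpha .
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:exit}}\label{app:exit}

Each set $B^+$ is thin, but the tree may have arbitrarily many levels. We therefore merge parts of these sets, taken from all levels of a path, into one thin set.

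For a large node $A$ and $v\in A$, define, with sums over the children $B$ of $A$,
\[
\sigma_A(v)=1-\sum_{B\text{ large},\ v\in B}w_B,\qquad
q_A(v)=\sum_{B\text{ terminal},\ v\in B^+}w_B .
\]
We must bound $\sum_v\nu(v)\sum_{A\ni v}W_Aq_A(v)$, where $A$ ranges over large nodes. Two facts follow from \eqref{eq:region}.
\begin{enumerate}
\item[(i)] The terminal children that hit $v$ have total weight at most $\sigma_A(v)$. In particular, $q_A(v)\le\sigma_A(v)$.
\item[(ii)] If $u,v\in A$ and either interferes with the other, then $q_A(v)\le\sigma_A(u)$.
\end{enumerate}
For (ii), suppose first that $v\in I(u)$. Then every child containing $v$ hits $u$, and (i) applies to $u$. If instead $u\in I(v)$, then the large children containing $u$ and the terminal children containing $v$ all hit $v$. So $1-\sigma_A(u)+q_A(v)\le1$.

\emph{Reduction to a path.}
The \emph{walk} of $v$ starts at the root. At $A$, it moves to each large child $B\ni v$ with probability $w_B$, and stops with probability $\sigma_A(v)$. It visits a large node $A\ni v$ with probability $W_A$, and it stops exactly once. Hence
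\begin{equation}\label{eq:stop}
\sum_{A\ni v}W_A\sigma_A(v)=1 .
\end{equation}
The left side is also the expected sum of $\sigma_A(v)$ over the visited nodes.

Call $v\in A$ \emph{good at $A$} if $\sigma_A(v)\le Kq_A(v)$, and the sum of $\sigma_{A'}(v)$ along the path from the root to $A$ is at most $K$. By \eqref{eq:stop}, the nodes where the first condition fails contribute at most $1/K$ to $\sum_AW_Aq_A(v)$. By (i), the nodes where the second fails contribute at most the probability that the walk stops at one of them. By Markov's inequality, this is also at most $1/K$.

Put $g(A)=\sum_{v\text{ good at }A}\nu(v)q_A(v)$. It remains to show that $\sum_AW_Ag(A)\le44K^2\delta/\alpha$. The walk of a $\nu$-random vertex visits $A$ with probability $W_A\nu(A)\ge\alpha W_A$. So it suffices to prove
\begin{equation}\label{eq:path}
\sum_jg(A_j)\le44K^2\delta
\end{equation}
for every path $A_0\supset A_1\supset\cdots$ of large nodes that starts at the root.

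\emph{A random thin set.}
Write $\sigma_j$ and $q_j$ for $\sigma_{A_j}$ and $q_{A_j}$. Draw $t_0,t_1,\dots$ independently and uniformly from $(0,2K]$. Given these, place on each terminal child $B$ of $A_j$ an independent Poisson number of tokens, with mean $w_B/(2Kt_j)$. \emph{Select} $v$ at step $j$ if $v$ is good at $A_j$ and the following hold:
\begin{enumerate}
\item $t_i>\sigma_i(v)$ for all $i<j$;
\item $q_j(v)/2\le t_j\le q_j(v)$;
\item the terminal children of $A_j$ that hit $v$ carry exactly one token in total, and it lies on a child $B$ with $v\in B^+$.
\end{enumerate}

Let $v$ be good at $A_j$. Condition 1 has probability at least $1/2$, by a union bound, and is independent of the other two. Condition 2 has probability $q_j(v)/(4K)$. Given a value of $t_j$ satisfying condition 2, fact (i) shows that condition 3 has probability at least
\[
\frac{q_j(v)}{2Kt_j}\exp\Big(-\frac{\sigma_j(v)}{2Kt_j}\Big)\ge\frac1{2eK}.
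\]
So $v$ is selected at step $j$ with probability at least $q_j(v)/(16eK^2)\ge q_j(v)/(44K^2)$.

Suppose $v$ is selected at step $j$, so that $t_j\le q_j(v)$. By (i) and condition 1, $v$ is not selected again. Thus the selected set has expected measure at least $\sum_jg(A_j)/(44K^2)$.

By (ii) and condition 1, no vertex that interferes with $v$, in either direction, is selected at a later step. If $u\in I(v)$ is selected at the same step, the child carrying the token of $u$ hits $v$. So $u$ and $v$ use the same token and lie in the same set $B^+$. Hence every chain of selected vertices lies in a single set $B^+$. The selected set is therefore thin and has measure at most $\delta$. This proves \eqref{eq:path}. \qed

\section{Proof of Theorem~\ref{thm:compare}(c)}

Write $L=L(G)$. We first show that for every nonempty $U\subseteq V$ there is $z\in\cR(V)$ with
\begin{equation}\label{eq:sum}
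\sum_{v\in U}z(v)\ge\frac{|U|}{4L^3}.
\end{equation}

Using Lemma~\ref{lem:mono}, unfold $L(U)$ into a tree of exact optimal covers with singleton leaves. Put $r_A=L(A)$. Then $r_B\le r_A\le L$ for each child $B$ of $A$. Let $P_A$ be the product of the weights $\rho$ from the root to $A$. By exactness, for each $u\in A$, the leaves $\{u\}$ below $A$ have total $P$-weight $P_A$.

A child $B$ of $A$ is \emph{light} for $v\in A$ if $|B\cap I[v]|<r_B$. The vertex $v$ is \emph{active} at $A\ni v$ if no non-root node on the path to $A$, including $A$, is light for $v$. These notions and the numbers $r_A$ always refer to the original tree. The load constraint gives
\[
\sum_{B\text{ light}}\rho_B|B\cap I[v]|\le r_A-\sum_{B\ni v,\ B\text{ not light}}\rho_Br_B .
\]
Multiply by $P_A$ and sum over the internal nodes at which $v$ is active. The right side telescopes, and
\begin{equation}\label{eq:light}
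\sum_{A:\ v\text{ active at }A}\ \ \sum_{B\text{ child of }A,\text{ light for }v}P_B\,|B\cap I[v]|\le L .
\end{equation}

Keep each vertex independently with probability $p=1/(2L)$, and erase the others from all nodes. Whenever a kept vertex $v$ is active at $A$ and a child $B$ is light for $v$, also erase $I(v)$ from $B$ and its descendants. By \eqref{eq:light}, the leaves that remain nonempty have expected total $P$-weight at least
\[
p|U|-p^2L|U|=\frac{|U|}{4L}.
\]
Fix an outcome that attains this.

Put $w_B=\rho_Br_B/r_A$ for each child $B$ of $A$. At every node $A$, replace the subtree of each child $B$ by two copies, with weights $w_B/L$ and $w_B(1-1/L)$. From the second copy, erase every vertex that is active at $A$ and for which $B$ is light. We check \eqref{eq:region} for a vertex $v$ that remains in a copy of $A$.
\begin{itemize}
\item Suppose $v$ is active at $A$. A child that is not light contributes at most $\rho_Br_B/r_A$. A light child has no interferer of $v$ left. Only its first copy can hit $v$, and only if $v\in B$. It then contributes $w_B/L\le\rho_B|B\cap I[v]|/r_A$. The total is at most $1$ by the load constraint.
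\item Suppose $v$ is not active at $A$. Then $A$ has no interferer of $v$ left, and the total is at most $\sum_{B\ni v}\rho_Br_B/r_A\le1$.
\end{itemize}
So the new tree, with rate $1$ at each nonempty leaf, defines a point $z\in\cR(V)$.

Consider a remaining leaf $\{v\}$ of the original tree, with $P$-weight $P$. The product of the weights $w_B$ along its path is $P/r_U\ge P/L$. The vertex $v$ is erased from a second copy at most once on this path, namely at the first node that is light for it. Hence the copies of this leaf contribute at least $P/L^2$ to $z(v)$. This proves \eqref{eq:sum}.

Finally, let $\nu_1\ge\dots\ge\nu_n$ be any probability vector on $V$. Some $k$ satisfies $k\nu_k\ge1/(1+\ln n)$. Applying \eqref{eq:sum} to the $k$ heaviest vertices gives $z\in\cR(V)$ with
\[
\sum_v\nu_vz(v)\ge\frac1{4(1+\ln n)L^3}.
\]
The set $\cR(V)$ is compact and convex. By the minimax theorem, it contains a point all of whose coordinates are at least this large. Therefore $R^*(G)\le4(1+\ln n)L^3$. \qed

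\end{document}
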